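# Election Manipulation on Deterministic Social Networks: A Square-Root Law for Seeding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Castiglioni, Ferraioli, Gatti, and Landriani, a manipulator seeds a social network with $B$ news articles, for or against any candidates, to raise the margin of victory of her own candidate. When every voter can be won with $\delta\le B$ articles, their algorithm has an approximation ratio of order $1/\delta$. We study how far this ratio can be improved for fixed $\delta$.

Our main result concerns deterministic networks, where every edge has probability one. With an unrestricted number of candidates, the best polynomial-time ratio on these networks is $\Theta(1/\sqrt\delta)$, unless $\mathsf P=\mathsf{NP}$. The hard instances have $O(\sqrt\delta)$ candidates. Their number must grow with $\delta$: for any fixed number of candidates, the best ratio on these networks is $\Theta(1/\log\delta)$.

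For two candidates and arbitrary edge probabilities, we find the exact threshold for every $\delta$. It is the root $\rho_\delta$ of
$$\rho\left(\tfrac12+\dots+\tfrac1\delta\right)-\ln(1-\rho)=1 .$$
A randomized algorithm achieves $\rho_\delta-\varepsilon$, while $\rho_\delta+\varepsilon$ is $\mathsf{NP}$-hard.

## 1. Introduction

A campaign on a social network can help a candidate in two ways. It can win votes for her, or it can move votes from her strong rivals to her weak ones. The second way may be much cheaper, because a voter who dislikes the candidate may be almost indifferent between two rivals. It is also harder to plan, because the votes taken from one rival can make another rival the leader. We ask how much of the best campaign's effect a computationally bounded manipulator can obtain.

### 1.1. Main Related Works

Wilder and Vorobeychik [3] study election control under the independent cascade model [5]. When all seeds send the same message in favor of one candidate, they approximate the increase in the margin of victory within $\frac13(1-\frac1e)$. Corò *et al.* [4] treat other voting rules and diffusion models.

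Castiglioni *et al.* [1], following [2], give voters numerical scores and let each seed send any number of articles about any candidates. Their results depend on the number $\delta$ of articles needed to win the most reluctant voter. If $B<\delta$ and there are at least three candidates, no approximation is possible unless $\mathsf P=\mathsf{NP}$, even on deterministic networks [1, Theorem 1]. If $\delta\le B$, a greedy algorithm achieves
$$\frac{B-\delta+1}{2\delta B}\left(1-\frac1e\right)$$
[1, Theorem 4]. They leave the improvement of this ratio open, and we know of no published improvement of its order in $\delta$. Their algorithm only promotes the manipulator's candidate $c_0$. No such algorithm can beat the order $1/\delta$.

**Example 1.** Take $2B$ isolated voters who give scores $0,\delta,\delta-1$ to $c_0,c_1,c_2$, where $\delta\ge2$. Articles about $c_0$ win at most $B/\delta$ voters, so they raise the margin by at most $2B/\delta$. One article against $c_1$ to each of $B$ voters splits the votes evenly between the rivals and raises the margin by $B$.

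With two candidates, the problem becomes a coverage problem in which sets may be repeated and an element counts only when it is covered often enough. Exact thresholds are known for maximum coverage [6] and for concave rewards [7, 8, 9], but all-or-nothing rewards are not concave. Without repetitions, requiring two covers already captures Densest-$k$-Subgraph [10], [1, Theorem 3].

### 1.2. Original Contributions

#### 1.2.1. Model and Motivation

We keep the model of [1] and work in its approximable regime, where $\delta$ is fixed and $B\ge\delta$. Our main results concern deterministic networks. This is the class on which [1] proves inapproximability for $B<\delta$, so our results describe the other side of that transition.

#### 1.2.2. Complexity Results

Table 1 lists the results. There, $\ell$ is the number of rivals and $H_n=1+\frac12+\dots+\frac1n$.

| Network | Rivals | Achievable ratio | $\mathsf{NP}$-hard ratio |
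|---|---|---|---|
| deterministic | unrestricted | $1/(128\lceil\sqrt\delta\rceil)$ (Thm 2) | $16/\lfloor\sqrt\delta\rfloor$, for $\delta\ge256$ (Thm 1) |
| deterministic | $\ell\le\sqrt\delta$ | $\Omega(1/(\ell H_\ell H_\delta))$ (Thm 2) | $O(1/\max\{\ell,H_\delta\})$ (Thms 1, 3) |
| arbitrary | $\ell=1$ | $\rho_\delta-\varepsilon$, randomized (Thm 4) | $\rho_\delta+\varepsilon$ (Thm 3) |

*Table 1: Approximability of seeding for fixed $\delta\le B$.*

The first row is tight up to an absolute constant. We have not optimized its constants, so it improves on [1] only for large $\delta$. The second row is tight in $\delta$ for each fixed $\ell$, and tight up to logarithmic factors in general. The third row is exact. For instance, $\rho_1=1-1/e$, $\rho_2\approx0.522$, and $\rho_{10}\approx0.319$, whereas the ratio of [1] is below $0.032$ at $\delta=10$.

The square root comes from a trade-off. If seeds reach many opponents, promoting $c_0$ is effective. If they reach few, the optimal campaign must move votes far down the standings, and we show that attacking all the leading rivals together is then effective. The reduction makes both options fail at the same point. It routes votes through a single intermediate rival, and in its no-instances almost every useful transfer triggers a harmful one that is expensive to block.

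Several tools come from earlier work. We use Feige's partition systems [6] and the Label Cover variant of [7, 8]. Mixing densities on many scales is familiar from the hardness of unique coverage [11], and exponential potentials are standard in packing and covering [12]. Our rounding lemma uses a discrete form of the stochastic dominance of Pareto sums [13], close to [14, Proposition 5.1].

### 1.3. Structure of the Paper

Section 2 states the problem. Section 3 treats many candidates, and Section 4 treats two. Section 5 lists what remains open. Two lemmas are proved in Appendix A.

## 2. Model and Problem Statement

The candidates are $C=\{c_0,\dots,c_\ell\}$, and we call $c_1,\dots,c_\ell$ the *rivals*. The voters are the nodes of a directed graph $G=(V,E,p)$ with edge probabilities $p$. The network is *deterministic* if every edge has probability one. Voter $v$ has an injective score function $\pi_v:C\to\mathbb N$, and her *reluctance* is $\max_c\pi_v(c)-\pi_v(c_0)$.

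### 2.1. Diffusion and Preference Revision

A *campaign* $m$ gives each node $s$ a message $m_s\in\mathbb Z^C$. Positive entries count articles for a candidate, and negative entries count articles against her. The *seeds* are the nodes with $m_s\ne0$, and the cost is $|m|=\sum_{s,c}|m_s(c)|$.

The live-graph retains each edge independently with its probability. We write $s\to v$, and say that $s$ *reaches* $v$, if it contains a path from $s$ to $v$. Every node reaches itself.

Voter $v$ receives $q_v=\sum_{s\to v}m_s$ and votes for the candidate maximizing $\pi_v(c)+q_v(c)$. As in [1], ties go to the candidate with the lower initial score. Equivalently, she votes for the unique maximizer of
$$\tilde\pi_v(c)=(1-1/\Pi)\,\pi_v(c)+q_v(c),$$
where $\Pi$ exceeds all initial scores. A voter who does not vote for $c_0$ is an *opponent*.

### 2.2. Election Control Problem

Let $n_c$ be the number of votes of $c$. The margin of victory is $\mathsf{MoV}(m)=n_{c_0}-\max_{c\ne c_0}n_c$, and the *gain* of $m$ is $\mathbb E[\mathsf{MoV}(m)]-\mathsf{MoV}(0)$.

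**Definition 1 ($\mathrm{ECS}_\delta$).** Fix an integer $\delta\ge1$. Given an election in which all reluctances are at most $\delta$, and a budget $B\ge\delta$, find a campaign of cost at most $B$ with maximum gain.

A $\rho$-approximation has gain at least $\rho$ times the optimum. Our hardness results come from gap reductions, so they also exclude randomized algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

In the algorithms we assume $B\le\delta|V|$, since otherwise every voter can be won. We also assume that there is an opponent. Winning her shows that the optimum is at least $1$.

**Observation 1.** Fix $\varepsilon>0$. With polynomially many sampled live-graphs, the following holds with probability at least $1-\varepsilon$: for every feasible campaign and every $c$, the sample mean of $n_c$ is within $\varepsilon$ of $\mathbb E[n_c]$.

This follows from Hoeffding's inequality and a union bound over the at most $(2|V||C|+1)^B$ campaigns. The *sampled instance* has one voter for each pair of a voter and a sample. Its possible seeds are the nodes of $V$, and its relation $s\to v$ is fixed.

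## 3. Seeding Complexity with Many Candidates

### 3.1. Inapproximability Results

Both of our reductions start from the following problem.

**Definition 2 ($h$-ary Label Cover).** An instance consists of a regular $h$-uniform hypergraph $(X,F)$, a label set $\Sigma$, a color set $[R]$, and maps $g_{e,x}:\Sigma\to[R]$ for $x\in e\in F$. A labeling $\sigma:X\to\Sigma$ *strongly satisfies* $e$ if the $h$ colors $g_{e,x}(\sigma(x))$ are all equal. It *weakly satisfies* $e$ if two of them are equal.

For all $h\ge2$ and $\varepsilon_0>0$, there is a constant $R$ for which the following cases are $\mathsf{NP}$-hard to distinguish [7, Proposition 3.2].

- **Yes:** some labeling strongly satisfies every edge.
- **No:** no labeling weakly satisfies more than an $\varepsilon_0$ fraction of the edges.

By taking disjoint copies, we may assume $|X|\ge\delta$.

We call the elements of $X\times\Sigma$ *sources*. A *test* is a pair $(e,T)$ with $e\in F$ and $T\subseteq[R]$. It has one *block* of sources for each $x\in e$, namely $\{(x,\sigma):g_{e,x}(\sigma)\in T\}$. Its *mass* is $\mu(T)/|F|$, where
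$$\mu(T)=\frac1J\sum_{j=1}^J2^j\,\mu_j(T).$$
Here $J$ is a constant, and $\mu_j$ is the law of a random set containing each color independently with probability $2^{-j}$. For every color $r$ we have $\sum_{T\ni r}\mu(T)=1$. By regularity,
$$\text{the tests whose blocks contain a given source have total mass } h/|X|. \tag{1}$$

In the Yes case, the labeling defines a set $S^*$ of $|X|$ sources. Each block contains at most one of them. On tests of total mass $1$ every block contains one, and on the other tests no block does.

For a set $S$ of sources, the *items* of $e$ are the distinct pairs $(x,g_{e,x}(\sigma))$ with $x\in e$ and $(x,\sigma)\in S$. The second coordinate is the item's color. An edge is *agreeing* if two of its items have the same color. A test $(e,T)$ is *crowded* if at least two items of $e$ have their color in $T$. In a test that is not crowded, at most one block meets $S$.

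**Lemma 1.** For all $h\ge2$ and $\varepsilon>0$, there are $J$ and $\varepsilon_0$ such that the following holds in the No case. For every $S$ with $|S|\le2|X|$, at most an $\varepsilon$ fraction of the edges are agreeing, and the crowded tests have total mass at most $\varepsilon$.

The proof is in Appendix A.

In our networks, each source is a node that prefers $c_0$ to every rival by more than $B$, so its vote never changes. A *group of mass $w$ listening to* a set $A$ of sources consists of $wN$ voters. Each of them has an edge of probability one from every source in $A$, and no other edge. The integer $N\ge B/\varepsilon$ is chosen to make all group sizes integral. Since $R$ and $J$ are constants, the networks have polynomial size.

**Theorem 1.** Fix integers $k\ge16$, $\delta\ge k^2$, and $\ell\ge2k+1$. It is $\mathsf{NP}$-hard to find a $(16/k)$-approximation to $\mathrm{ECS}_\delta$ on deterministic networks with $\ell$ rivals.

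*Proof.* Take $h=2$ and a small $\varepsilon>0$. Use two disjoint copies of the sources and tests, and set $B=2|X|$. The rivals include leaders $a_1,\dots,a_k$, a hub $z$, and trailers $b_1,\dots,b_k$.

Let $P=B+\ell+1$. A voter of type $[c\to c']$ gives score $P+\delta$ to $c$, score $P+\delta-2$ to $c'$, and score $P$ to $c_0$. The other candidates get distinct scores in $\{0,\dots,\ell\}$ and can never obtain her vote. If she receives fewer than $\delta$ articles, she votes for $c'$ when $q_v(c')-q_v(c)\ge2$, and for $c$ otherwise.

For each test, with blocks $A$ and $A'$, and each $i\in[k]$, create three groups, each having the mass of the test. The *main group* listens to $A\cup A'$. One *decoy* listens to $A$ and the other to $A'$. Their types are as follows.

| | Main group | Decoys |
|---|---|---|
| First copy | $[a_i\to z]$ | $[b_i\to z]$ |
| Second copy | $[z\to b_i]$ | $[z\to a_i]$ |

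Add isolated voters of these types so that, for some $\bar n$, initially
$$n_{a_i}=\bar n,\qquad n_z=\bar n-N,\qquad n_{b_i}=\bar n-2N.$$

**(Yes)** Let the sources of $S^*$ send one article for $z$ in the first copy, and one article against $z$ in the second. A decoy receives at most one article and does not switch. For each $i$ and each copy, main groups of total mass $1$ switch. So each leader passes $N$ votes to the hub, and the hub passes $N$ votes to each trailer. All these rivals end with $\bar n-N$ votes, and the gain is $N$.

**(No)** Consider any feasible campaign. Nodes other than sources have no outgoing edges. Deleting their messages therefore changes at most $B$ votes, and changes the margin by at most $2\varepsilon N$. We analyze the campaign that remains.

Let $\Psi=n_z+2\sum_in_{a_i}$. Initially $\Psi=(2k+1)\bar n-N$, and the strongest rival always has at least $\Psi/(2k+1)$ votes. A switch from $c$ to $c'$ lowers $\Psi$ by one in a main group and raises it by one in a decoy.

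For a test $\tau$, let $\mu_\tau$ be its mass and $u_\tau$ the number of articles sent from its blocks. By (1), summing over both copies,
$$\sum_\tau\mu_\tau u_\tau\le 2B/|X|=4. \tag{2}$$
Call $\tau$ *exceptional* if $u_\tau\ge\delta$, or if it is crowded for the set of seeds in its copy. By Lemma 1 and (2), the number $Q$ of voters belonging to exceptional tests satisfies
$$Q\le3k\,(4/\delta+2\varepsilon)N\le(12/k+6k\varepsilon)N.$$
These voters give $c_0$ at most $Q$ votes and lower $\Psi$ by at most $2Q$.

Now let $\tau$ be any other test. None of its voters moves to $c_0$, and all its seeds lie in one block, say $A$. The main groups and the decoys listening to $A$ receive the same vector $q$. The other decoys receive nothing.

Suppose that $q(a_i)=q(b_i)=0$. Then the $i$th main group switches exactly when its decoy on $A$ does. Indeed, the condition for both is $q(z)\ge2$ in the first copy, and $q(z)\le-2$ in the second. Their effects on $\Psi$ cancel. At most $u_\tau$ indices $i$ violate the supposition, so $\tau$ lowers $\Psi$ by at most $\mu_\tau u_\tau N$.

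By (2), $\Psi$ falls by at most $4N+2Q$ in total. The gain of the original campaign is thus at most
$$Q+\frac{5N+2Q}{2k+1}+2\varepsilon N\le\frac{17}{16}Q+\frac{5N}{2k}+2\varepsilon N\le\left(\frac{15.25}{k}+7k\varepsilon\right)N.$$
For small $\varepsilon$ this is less than $16N/k$. A $(16/k)$-approximation therefore distinguishes the two cases. ∎

### 3.2. Approximation Results

The next theorem matches Theorem 1 with $k=\lfloor\sqrt\delta\rfloor$, up to a constant factor.

**Theorem 2.** For every fixed $\delta$, there is a deterministic polynomial-time $\frac1{128\Lambda}$-approximation algorithm for $\mathrm{ECS}_\delta$ on deterministic networks, where
$$\Lambda=\min\left\{\lceil\sqrt\delta\rceil,\ 24\,\ell H_\ell H_\delta\right\}.$$
The number of candidates is part of the input.

Fix an optimal campaign $m^*$, with gain $L$ and vote counts $n^*_c$. Put
$$\alpha=\frac{L}{32B\Lambda},\qquad f=\max_{c\ne c_0}n^*_c+\frac L4 .$$
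The algorithm builds a campaign $m$ from zero using two kinds of moves, where $s\in V$ and $t\in[\delta]$.

- The *promotion* $(s,t)$ adds $t$ to $m_s(c_0)$ and costs $t$. It moves votes only to $c_0$.
- The *demotion* $(s,U,t)$, for a nonempty set $U$ of rivals, subtracts $t$ from $m_s(c)$ for every $c\in U$ and costs $t|U|$. It preserves each voter's order inside $U$ and inside $C\setminus U$, so it moves votes only from $U$ to $C\setminus U$.

We call $m$ *saturated* if every promotion $(s,t)$ wins fewer than $\alpha t$ new votes. Let $n_c$ denote the counts under $m$, and let $C^+$ be the set of rivals with $n_c>f$. The following lemma finds a good demotion whenever promotions have stopped paying.

**Lemma 2.** Let $m$ be a saturated campaign built from these moves, with cost at most $B$ and gain at most $L/4$.

1. Some rival has at least $f+L/4$ votes.
2. $|C^+|\le\delta$.
3. Let $y:C\to\mathbb R_{\ge0}$ vanish outside $C^+$ and have sum $Y>0$. Then some demotion $(s,U,t)$, with $U=\{c:y(c)>\xi\}$ for some $\xi\ge0$, lowers $\sum_cy(c)n_c$ by at least $4\alpha Y\,t|U|$.

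*Proof.* The moves preserve the inequalities $\tilde\pi_v(c)-\tilde\pi_v(c_0)<\delta$. So the promotion $(s,\delta)$ wins every opponent that $s$ reaches. By saturation,
$$\text{every node reaches fewer than }\alpha\delta\text{ opponents.} \tag{3}$$

Let $w_s(c)=|m^*_s(c)-m_s(c)|$ and $w_s=\sum_cw_s(c)$, so that $\sum_sw_s\le2B$. Let $a_v$ and $b_v$ be the votes of $v$ under $m$ and $m^*$. Call $v$ *mobile* if $a_v\notin\{c_0,b_v\}$. For a mobile voter, define
$$W_v=\sum_{s\to v}\big(w_s(a_v)+w_s(b_v)\big),\qquad\theta_v=\min\{W_v,\delta\}.$$
She prefers $b_v$ under $m^*$, so her current scores satisfy $0<\tilde\pi_v(a_v)-\tilde\pi_v(b_v)<W_v$. In particular, $\theta_v\ge1$. Moreover, if $s\to v$ and $t\ge\theta_v$, then:

- the promotion $(s,t)$ wins her vote, provided that $b_v=c_0$;
- the demotion $(s,U,t)$ moves her vote out of $U$, provided that $a_v\in U$ and $b_v\notin U$.

For the second claim, all of $U$ is overtaken by $b_v$ if $t\ge W_v$, and by $c_0$ if $t=\delta$. Also, (3) gives
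$$\sum_{v\text{ mobile}}\theta_v\le2B\alpha\delta. \tag{4}$$

We will use the following implication for numbers $x_v\ge0$:
$$\sum_{v:\,\theta_v\le t}\theta_vx_v\le Qt\ \ \text{for all }t\in[\delta]\quad\Longrightarrow\quad\sum_vx_v\le QH_\delta\ \text{ and }\ \sum_v\frac{x_v}{\theta_v}\le2Q. \tag{5}$$
Indeed, summation by parts gives $\sum_vg(\theta_v)\theta_vx_v\le Q\sum_{t\le\delta}g(t)$ for every nonincreasing $g\ge0$. Take $g(t)=1/t$ and $g(t)=1/t^2$.

**Part 1.** Consider the mobile voters with $b_v=c_0$. By saturation, each $s$ reaches fewer than $\alpha t$ of those with $\theta_v\le t$. Multiplying by $w_s$ and summing over $s$ gives $\sum_{\theta_v\le t}\theta_v\le2B\alpha t$ for these voters. By (5), their number is at most $2B\alpha H_\delta\le L/4$, where we use $H_\delta\le2\Lambda$. Thus $n^*_{c_0}-n_{c_0}\le L/4$.

Since $\mathsf{MoV}(m^*)-\mathsf{MoV}(m)\ge3L/4$, the strongest rival has at least $\max_{c\ne c_0}n_c^*+L/2=f+L/4$ votes.

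**Part 2.** Each $c\in C^+$ has $n_c-n_c^*\ge L/4$, so there are at least $|C^+|L/4$ mobile voters. By (4), there are at most $L\delta/16$.

**Part 3.** Scale $y$ so that $Y=1$. For $\xi\in[0,1]$, let
$$U_\xi=\{c:y(c)>\xi\},\qquad P_\xi=\{v:y(b_v)\le\xi<y(a_v)\}.$$
From now on, sums over $v$ include only voters with $d_v:=y(a_v)-y(b_v)>0$. All of them are mobile.

The set $P_\xi$ consists of the voters who vote inside $U_\xi$ under $m$ and outside it under $m^*$. Since $U_\xi\subseteq C^+$,
$$|P_\xi|\ge\frac L4|U_\xi|,\qquad\text{and}\qquad\int_0^1|U_\xi|\,d\xi=1. \tag{6}$$
In particular, $\sum_vd_v=\int_0^1|P_\xi|\,d\xi\ge L/4$.

Let $\gamma$ be the largest decrease of $\sum_cy(c)n_c$ per unit of cost among the demotions $(s,U_\xi,t)$. Every voter moved by such a demotion contributes at least $y(a_v)-\xi>0$ to the decrease. Hence, for all $s$, $\xi$, and $t$,
$$\sum_{v\in P_\xi:\ s\to v,\ \theta_v\le t}\big(y(a_v)-\xi\big)\le\gamma\,t\,|U_\xi|. \tag{7}$$
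We show that $\gamma\ge4\alpha$ for either value of $\Lambda$.

*Case $\Lambda=\lceil\sqrt\delta\rceil$.* Multiply (7) by $w_s$, sum over $s$, and integrate over $\xi$. This gives
$$\sum_{\theta_v\le t}\theta_v\,d_v^2/2\le2B\gamma t.$$
By (5), $\sum_vd_v^2/\theta_v\le8B\gamma$. The Cauchy–Schwarz inequality and (4) now give
$$\frac{L^2}{16}\le\Big(\sum_vd_v\Big)^2\le\Big(\sum_v\theta_v\Big)\Big(\sum_v\frac{d_v^2}{\theta_v}\Big)\le16B^2\alpha\delta\gamma.$$
Substituting $L=32B\Lambda\alpha$ yields $\gamma\ge4\alpha\Lambda^2/\delta\ge4\alpha$.

*Case $\Lambda=24\ell H_\ell H_\delta$.* Let $\kappa=1/(2\ell^2)$, and call $v$ *long* if $d_v\ge\kappa$. The values of $y$ cut $[0,\max y]$ into at most $\ell$ intervals. Those shorter than $\kappa$ contribute at most $\ell^2\kappa=1/2$ to the integral in (6). Inside the other intervals, every voter in $P_\xi$ is long. Hence $\sum_{v\text{ long}}d_v\ge L/8$.

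Let $K_c(\xi)=1/\max\{\kappa,|\xi-y(c)|\}$. Then $\int_0^1K_c\le2(1+\ln(2\ell^2))\le6H_\ell$. If $v\in P_\xi$ is long, both $K_{a_v}(\xi)$ and $K_{b_v}(\xi)$ are at least $1/d_v$.

Multiply (7) by $\sum_cw_s(c)K_c(\xi)$, sum over $s$, and integrate. Using $|U_\xi|\le\ell$, we get
$$\sum_{v\text{ long}:\ \theta_v\le t}\theta_v\,d_v/2\le12B\ell H_\ell\,\gamma t.$$
By (5), $L/8\le24B\ell H_\ell H_\delta\gamma=B\Lambda\gamma$. So $\gamma\ge4\alpha$. ∎

*Proof of Theorem 2.* If $B<4\delta^3$, we enumerate all campaigns, which takes polynomial time for fixed $\delta$. Otherwise, we try all the polynomially many values of $L$ and $f$ and return the best feasible result. A run that finds no move is discarded. We analyze the run with the correct values.

Let $\eta=1/(\alpha\delta^2)$. While $|m|<B/2$ and the gain of $m$ is at most $L/4$, do the following.

1. If some promotion $(s,t)$ wins at least $\alpha t$ votes, apply it.
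2. Otherwise, set $y(c)=e^{\eta(n_c-f)}$ on $C^+$ and $y(c)=0$ elsewhere, and let $Y=\sum_cy(c)$. Apply a demotion of the form in Lemma 2 that lowers $\sum_cy(c)n_c$, with $y$ held fixed, by at least $3\alpha Y$ times its cost.

Lemma 2 guarantees that step 2 succeeds. There are polynomially many demotions to inspect, and the slack between $3$ and $4$ lets us compute $y$ with polynomial precision. Each move costs between $1$ and $\delta^2\le B/2$, so the run is feasible and takes polynomial time.

To measure the effect of demotions, let
$$\varphi(n)=\max\{0,e^{\eta(n-f)}-1\},\qquad\Phi=1+\sum_{c\ne c_0}\varphi(n_c).$$
Promotions never increase $\Phi$. Before a demotion, Part 1 of Lemma 2 shows that $C^+\neq\emptyset$, so $\Phi\le Y$. It also gives
$$Y\ge e^{\eta L/4}\ge\eta L/4=8B\Lambda/\delta^2\ge4\delta.$$

Suppose that the demotion costs $b\ge1$ and changes each $n_c$ by $x_c$. By (3), $|x_c|\le\alpha\delta$ and $\sum_c|x_c|\le2\alpha\delta$. In particular, $\eta|x_c|\le1$. For every rival,
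$$\varphi(n_c+x_c)-\varphi(n_c)\le y(c)\,(\eta x_c+\eta^2x_c^2)+2\eta|x_c|.$$
For $c\in C^+$, this follows from $e^u\le1+u+u^2$ on $[-1,1]$, since the truncation at zero adds at most $\eta|x_c|$. For $c\notin C^+$, it follows from $e^{|u|}-1\le2|u|$ on the same interval. Summing over the rivals, $\Phi$ changes by at most
$$-3\alpha\eta Yb+\alpha\eta Y+4\alpha\eta\delta\le-\alpha\eta b\,Y\le-\alpha\eta b\,\Phi.$$
So $\ln\Phi$ falls by at least $\alpha\eta b$.

If the run stops with gain above $L/4$, we are done. Otherwise, it spends $B_1$ on promotions and $B_2$ on demotions, with $B_1+B_2\ge B/2$. Candidate $c_0$ wins at least $\alpha B_1$ votes.

Let $\bar n$ and $\bar n'$ be the initial and final values of $\max_{c\ne c_0}n_c$. If $B_2=0$, then $\bar n'\le\bar n$. If $B_2>0$, then Part 2 of Lemma 2 gives $\Phi\le\delta e^{\eta(\bar n-f)}$ just before the first demotion, while $\Phi\ge e^{\eta(\bar n'-f)}$ at the end. In both cases,
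$$\bar n'\le\bar n-\alpha B_2+\alpha\delta^2\ln\delta.$$
The gain is therefore at least $\alpha(B/2-\delta^3)\ge\alpha B/4=L/(128\Lambda)$. ∎

### 3.3. A Variant with Arbitrary Probabilities

Consider the variant of $\mathrm{ECS}_\delta$ in which the margin is computed from the expected vote counts, as $\mathbb E[n_{c_0}]-\max_{c\ne c_0}\mathbb E[n_c]$. For this objective, the square-root law holds on all networks.

**Corollary 1.** For fixed $\delta$ and arbitrary edge probabilities, a randomized polynomial-time algorithm returns a $1/(129\lceil\sqrt\delta\rceil)$-approximation to this variant with probability at least $0.99$. Theorem 1 also holds for the variant.

*Proof.* The proof of Theorem 2 uses only a fixed relation $s\to v$ between possible seeds and voters, so it applies to the sampled instance. By Observation 1, all sampled gains, divided by the number of samples, are within $2\varepsilon$ of the true gains. The optimum is at least $1$, so the ratio falls by at most $4\varepsilon$, and we choose $\varepsilon$ small enough. For the second claim, the two objectives coincide on deterministic networks. ∎

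## 4. Seeding Complexity with Two Candidates

With two candidates, replacing any article by an article for $c_0$ never lowers the gain, so we consider only such articles. An opponent of reluctance $\theta$ is won exactly when she receives at least $\theta$ of them. The gain is twice the expected number of voters won.

Let $\rho=\rho_\delta$ be the unique number in $(0,1)$ such that
$$\lambda+\rho\,(H_\delta-1)=1,\qquad\text{where }\lambda=-\ln(1-\rho). \tag{8}$$
Since $\lambda\le1$, we have $\rho\le1-1/e$ and $\rho\le\lambda\le2\rho$. Thus $1/(H_\delta+1)\le\rho_\delta\le1/H_\delta$.

### 4.1. Inapproximability Results

**Theorem 3.** Fix $\delta\ge1$ and $\rho'>\rho_\delta$. It is $\mathsf{NP}$-hard to find a $\rho'$-approximation to $\mathrm{ECS}_\delta$ with two candidates, even on deterministic networks. The same holds for every larger fixed number of candidates.

*Proof.* Take a large $h>\delta$ and a small $\varepsilon>0$. Use one copy of the sources, and set $B=|X|$. Choose a rational $\omega$ with $\omega\le1/(1-\rho)\le\omega+\varepsilon$. We create two kinds of groups of opponents.

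- For each $\theta\in\{2,\dots,\delta\}$, each test $(e,T)$, and each $\theta$-subset $D\subseteq e$, a group of reluctance $\theta$ listens to the blocks indexed by $D$. Its mass is the mass of the test divided by $\theta\binom h\theta$.
- For each $e\in F$ and each map $\psi:[R]\to e$, a group of reluctance $1$ listens to $\{(x,\sigma):x\in e,\ \psi(g_{e,x}(\sigma))=x\}$. Its mass is $\omega/(|F|h^R)$.

**(Yes)** Send one article from each source of $S^*$. This wins all the groups of reluctance $1$, and mass $1/\theta$ at each reluctance $\theta\ge2$. The total mass won is $\omega+H_\delta-1$.

**(No)** Seeds other than sources account for at most $B\le\varepsilon N$ of the voters won. Delete them, and let $S$ be the set of remaining seeds.

The *weight* of an item $(x,r)$ of $e$ is the number of articles sent by the sources $(x,\sigma)$ with $g_{e,x}(\sigma)=r$. Let $k_t(e)$ count the items of $e$ of weight at least $t$, and let $\bar k_t$ be its average over $e$. By regularity, $\sum_t\bar k_t\le h$.

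Let $\theta\ge2$. If $(e,T)$ is not crowded, the group indexed by $D$ is won only if some item $(x,r)$ of weight at least $\theta$ has $r\in T$ and $x\in D$. A fraction $\theta/h$ of the sets $D$ contain $x$, and $\sum_{T\ni r}\mu(T)=1$. So the mass won at reluctance $\theta$ is at most $\bar k_\theta/h+\varepsilon/\theta$, by Lemma 1.

Now consider reluctance $1$. If $e$ is not agreeing, its items have distinct colors. The fraction of maps $\psi$ whose group is reached is then
$$1-\left(1-\frac1h\right)^{k_1(e)}\le1-\exp\left(-\frac{k_1(e)}{h-1}\right)\le\rho+(1-\rho)\left(\frac{k_1(e)}{h-1}-\lambda\right).$$
The last step bounds the concave function $1-\exp(-u)$ by its tangent at $u=\lambda$. The right side is nonnegative for every edge, and agreeing edges contribute mass at most $\omega\varepsilon\le3\varepsilon$.

Adding the contributions and using (8), the mass won is at most
$$\frac{\rho}{1-\rho}-\lambda+\frac h{h-1}+(H_\delta+3)\varepsilon=\rho\left(\frac1{1-\rho}+H_\delta-1\right)+\frac1{h-1}+(H_\delta+3)\varepsilon.$$
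For large $h$ and small $\varepsilon$, this is less than $\rho'(\omega+H_\delta-1)$.

To add candidates, shift the existing scores upward and place the new candidates more than $B$ below $c_0$ for every voter. They never receive a vote. ∎

Theorems 2 and 3 together settle the order of the ratio for a fixed number of candidates.

**Corollary 2.** Unless $\mathsf P=\mathsf{NP}$, for every fixed $\ell\ge1$ the best polynomial-time ratio for $\mathrm{ECS}_\delta$ on deterministic networks with $\ell$ rivals is $\Theta(1/\log\delta)$ as $\delta\to\infty$.

### 4.2. Approximation Results

The matching algorithm sends articles in random *packets* of different sizes. The lemma below, proved in Appendix A, bounds the probability that a voter receives enough of them.

**Lemma 3.** Let $\theta\ge1$ be an integer and let $0\le x\le1-1/e$. Suppose that the numbers of packets of sizes $1,2,\dots$ are independent Poisson variables, and that:

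- the expected number of packets is finite and at least $-\theta\ln(1-x)$;
- the expected number of packets of size at least $t$ is at least $\theta x/t$, for $2\le t\le\theta$.

Then the total size is at least $\theta$ with probability at least $x$.

**Theorem 4.** Fix $\delta\ge1$ and $0<\rho'<\rho_\delta$. For $\mathrm{ECS}_\delta$ with two candidates and arbitrary edge probabilities, a randomized polynomial-time algorithm returns a feasible campaign whose expected gain is at least $\rho'$ times the optimum.

*Proof.* Take a small $\varepsilon>0$. Gains are nonnegative and the optimum is at least $1$. By Observation 1, passing to the sampled instance therefore costs only $O(\varepsilon)$ in the ratio.

If $B<2\delta/\varepsilon^3$, we enumerate all campaigns. Otherwise, let $\theta_v$ be the reluctance of opponent $v$, and solve the linear program
$$\max\sum_vz_v\quad\text{subject to}\quad\theta_vz_v\le\sum_{s\to v}x_s,\quad\sum_sx_s\le B,\quad x_s\ge0,\quad0\le z_v\le1.$$
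Its value $\mathrm{LP}$ is at least the number of voters that any feasible campaign wins.

Set $\tau_1=\lambda$, $\tau_t=\rho/t$ for $2\le t\le\delta$, and $\tau_{\delta+1}=0$. Independently for each $s$ and each $t\in[\delta]$, node $s$ sends a Poisson number of packets of $t$ articles, with mean $(1-\varepsilon)x_s(\tau_t-\tau_{t+1})$. Let $D$ be the total cost. If $D>B$, we return the empty campaign instead.

Fix $v$ and let $a=(1-\varepsilon)z_v$. The expected number of packets of size at least $t$ that she receives is at least $a\theta_v\tau_t$. By convexity, $a\lambda\ge-\ln(1-a\rho)$. So Lemma 3 applies with $x=a\rho$. Before the budget check, the expected number of voters won is thus at least $(1-\varepsilon)\rho\,\mathrm{LP}$.

It remains to bound the loss from the check. By (8), $\sum_t\tau_t=1$, so $\mathbb ED\le(1-\varepsilon)B$ and $\operatorname{Var}D\le\delta B$. A campaign of cost $D>B$ wins at most $(D/B)\,\mathrm{LP}$ voters, because scaling it by $B/D$ gives a feasible solution of the program.

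Put $\zeta=(D-\mathbb ED)/B$. When $D>B$, we have $\zeta>\varepsilon$ and $D/B\le1+\zeta\le2\zeta^2/\varepsilon^2$. The expected loss is therefore at most $2\delta\,\mathrm{LP}/(\varepsilon^2B)\le\varepsilon\,\mathrm{LP}$. The overall ratio is $\rho-O(\varepsilon)$. ∎

## 5. Conclusions and Future Work

On deterministic networks and for fixed $\delta\le B$, the ratio of order $1/\delta$ in [1] can be raised to order $1/\sqrt\delta$, and no further unless $\mathsf P=\mathsf{NP}$. The obstacle needs many rivals, since for a fixed number of them the best order is $1/\log\delta$. For two candidates, the threshold is exactly $\rho_\delta$, with arbitrary edge probabilities.

We have not determined the leading constant in the square-root law, and logarithmic gaps remain when $\ell$ grows with $\delta$ but stays below $\sqrt\delta$. Our algorithms enumerate campaigns when the budget is small, so their running time is polynomial only for fixed $\delta$. Finally, with three or more candidates and arbitrary probabilities, our algorithm covers the margin of the expected counts, but not the expected margin.

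## References

[1] M. Castiglioni, D. Ferraioli, N. Gatti, G. Landriani. Election manipulation on social networks: seeding, edge removal, edge addition. *JAIR* 71 (2021), 1049–1090. Theorem numbers refer to arXiv:1911.06198.

[2] M. Castiglioni, D. Ferraioli, G. Landriani, N. Gatti. Election manipulation on social networks with messages on multiple candidates. arXiv:1902.03779.

[3] B. Wilder, Y. Vorobeychik. Controlling elections through social influence. *AAMAS*, 2018.

[4] F. Corò, E. Cruciani, G. D'Angelo, S. Ponziani. Exploiting social influence to control elections based on scoring rules. *IJCAI*, 2019.

[5] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45 (1998), 634–652.

[7] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

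[8] S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.

[9] S. Barman, O. Fawzi, S. Ghoshal, E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640.

[10] M. Ashley, T. Berger-Wolf, P. Berman, W. Chaovalitwongse, B. DasGupta, M.-Y. Kao. On approximating four covering and packing problems. arXiv:1102.1006.

[11] E. Demaine, U. Feige, M. Hajiaghayi, M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM Journal on Computing* 38 (2008).

[12] S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20 (1995).

[13] Y. Chen, P. Embrechts, R. Wang. An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. *Operations Research*, 2025.

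[14] L. Vincent. Diversification and stochastic dominance: when all eggs are better put in one basket. arXiv:2507.16265.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $s_e$ count the sources $(x,\sigma)\in S$ with $x\in e$. By regularity, its average over the edges is at most $2h$. For a constant $M$, call $e$ *bad* if $s_e>M$ or $e$ is agreeing.

Label each $x$ independently with a uniformly random $\sigma$ such that $(x,\sigma)\in S$, or arbitrarily if there is none. Two distinct items of the same color belong to distinct vertices. So an agreeing edge with $s_e\le M$ is weakly satisfied with probability at least $1/M^2$. In the No case, the fraction of bad edges is therefore at most
$$\beta=2h/M+\varepsilon_0M^2.$$

If $e$ is not bad, its items have distinct colors. Under $\mu_j$, the test $(e,T)$ is then crowded with probability at most $\min\{1,4^{-j}s_e^2\}$. The $\mu$-measure of these sets $T$ is at most
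$$\frac1J\sum_{j=1}^J\min\{2^j,2^{-j}s_e^2\}\le\frac{4s_e}J,$$
as we see by splitting the sum at $2^j=s_e$ into two geometric series.

The total measure of $\mu$ is at most $2^J$. Hence the crowded tests have mass at most $8h/J+2^J\beta$. Choose $J$, then $M$, then $\varepsilon_0$, so that this is at most $\varepsilon$. Then $\beta\le\varepsilon$ as well. ∎

**Proof of Lemma 3.** The case $x=0$ is trivial, so let $x>0$ and $u=-\ln(1-x)$.

*Step 1: Pareto sums.* Let $Y_1,Y_2,\dots$ be independent positive integer variables with $\Pr[Y_i\ge t]=1/t$, and let $S_n=Y_1+\dots+Y_n$. We claim that, for all integers $n\ge0$ and $t\ge1$,
$$\Pr[S_n\ge t]\ge\min\{1,n/t\}. \tag{9}$$
This is clear for $n=0$, and also for $t\le n$ because $S_n\ge n$. For the inductive step, let $t>n+1$ and $p=\Pr[S_n\ge t]\ge n/t$. Either of the independent events $S_n\ge t$ and $Y_{n+1}\ge t-n$ implies $S_{n+1}\ge t$. Thus
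$$\Pr[S_{n+1}\ge t]\ge p+\frac{1-p}{t-n}\ge\frac nt+\frac1t.$$

*Step 2: reduction to an extreme case.* Let $\nu_t$ be the expected number of packets of size at least $t$. These packet counts have the same joint law as the values $\mathcal N(\nu_t)$ of a unit-rate Poisson process $\mathcal N$. The total size is at least $\theta$ exactly when $\sum_{t\le\theta}\mathcal N(\nu_t)\ge\theta$. This event is monotone in $\nu_1,\dots,\nu_\theta$ and does not depend on the other $\nu_t$. We may therefore assume that $\nu_1=\theta u$ and $\nu_t=\theta x/t$ for all $t\ge2$.

The total size is then a sum of $\theta$ independent copies of $Z=S_K+K'$. Here $K$ and $K'$ are Poisson variables with means $x$ and $u-x$, independent of each other and of the $Y_i$.

*Step 3: one copy.* We have $\Pr[Z\ge1]=1-e^{-u}=x$. For $t\ge2$, we apply (9) conditionally on $K$ and $K'$. On the event $K=K'=1$, we use instead the exact probability $1/(t-1)$. This gives
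$$t\Pr[Z\ge t]\ge x-\mathbb E\max\{0,K-t\}+\frac{x(u-x)e^{-u}}{t-1}.$$
The subtracted term satisfies
$$\mathbb E\max\{0,K-t\}\le\mathbb E\binom K{t+1}=\frac{x^{t+1}}{(t+1)!}\le\frac{x^3}{6(t-1)}.$$
The added term is at least $x^3/(6(t-1))$, because $u-x\ge x^2/2$ and $e^{-u}=1-x\ge1/3$. Hence $\Pr[Z\ge t]\ge x/t$ for every $t\ge1$. In other words, conditioned on being nonzero, $Z$ stochastically dominates $Y_1$.

*Step 4: all copies.* The number $n$ of nonzero copies is binomial with parameters $\theta$ and $x$, so $n\le\theta$. By Step 3 and (9), the total size is at least $\theta$ with probability at least $\mathbb E[n/\theta]=x$. ∎
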